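# Globally convergent blind source separation by penalized iterative inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulant-based iterative inversion (CII) algorithm of Cruces, Castedo and Cichocki converges locally to separation, at rates that depend neither on the source distributions nor on additive Gaussian noise. We modify this algorithm so that its convergence becomes global. We assume an invertible mixture of independent sources whose cumulants of some common even order, at least four, are non-zero, and we work with exact cumulants. For any number of sources and any signs of these cumulants, the new iteration converges from every non-singular initial matrix and separates the sources from almost every one. It treats all outputs alike, imposes no constraint on the separating matrix, and has the same Jacobian at separation as CII. Its step-size is explicit, and its asymptotic linear rate is bounded independently of the number of sources. The proof uses a dual cost function whose global minima are the separating saddle points of the original cost. Some modification is necessary: fourth-order CII has a stable non-separating solution for 57 sources with a common kurtosis sign.

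## 1. Introduction

Blind source separation (BSS) is the recovery of independent signals from unknown linear combinations of them. We consider the model

$$\mathbf x=\mathbf A\mathbf s+\mathbf n,\qquad \mathbf y=\mathbf B\mathbf x,\qquad \mathbf G=\mathbf B\mathbf A. \tag{1}$$

The real $N\times N$ mixing matrix $\mathbf A$ is invertible. The noise $\mathbf n$ is Gaussian, independent of $\mathbf s$, and has an unknown covariance. The sources $s_j$ are real and mutually independent. Their cumulants $\kappa_j$ of order $1+\beta$ are non-zero, and we scale the sources so that $\kappa_j=\pm1$. Until Section 6, $\beta\ge3$ is odd and the cumulants of $\mathbf x$ are known exactly. The matrix $\mathbf B$ achieves separation when $\mathbf G$ is a signed permutation matrix.

Cruces, Castedo and Cichocki [6] proved that separation is a saddle point of a cumulant-based cost function. To locate it they proposed the CII algorithm

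$$\mathbf B^{(n+1)}=\big(\mathbf I-\mu(\mathbf C^{1,\beta}_{y,y}\mathbf S_y-\mathbf I)\big)\mathbf B^{(n)}, \tag{2}$$

where $\mathbf C^{1,\beta}_{y,y}$ is a matrix of output cross-cumulants and the diagonal matrix $\mathbf S_y$ holds the signs of its diagonal (see also [7]). Their convergence theorem [6, Theorem 2] is local. To first order, each step multiplies every interference coefficient by $1-\mu$ and every gain error by $1-\mu(1+\beta)$, whatever the sources are.

Appendices B and C of [6] argue that all other fixed points are built from Hadamard matrices and are unstable. That list is incomplete. When the $\kappa_j$ have a common sign, the non-singular fixed points are the Auerbach bases of $\ell_{1+\beta}^N$, and Maiti and Sain [13] exhibit a continuum of them for $N=4$ and $\beta=3$. We will see that non-separating fixed points can also be stable.

Global guarantees are known for methods of other kinds. Polynomial-time procedures for noisy mixtures appear in [1,3,9]. The iteration of Voss, Belkin and Rademacher [15] converges cubically to one column of $\mathbf A$ from almost every start, and finds the other columns by deflation. The methods of [8,16] recover all components together, for orthogonally decomposable tensors and with normalized or orthogonalized iterates. The recent Jacobi algorithms of [12] work on the orthogonal or unitary group, and their global theorem asserts convergence of the iterates, not separation. For an unconstrained rule with a cubic non-linearity, Cheung and Xu [5] proved a global theorem for two channels. We know of no published theorem that gives separation from almost every start, for all $N$, for an unconstrained equivariant rule that treats all outputs alike.

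We prove such a theorem for a variant of (2) with two main changes. The cumulant signs are corrected on the side of the sources instead of the outputs, and a convex penalty is added whose gradient and Hessian vanish at separation. The local behavior of CII is therefore retained.

Section 2 introduces the dual cost function and Section 3 defines the algorithm. Section 4 proves the main result, Theorem 2. Section 5 returns to the original CII algorithm, Section 6 gives extensions, and Section 7 concludes.

We write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X\mathbf Y^T)$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The symbol $\odot$ denotes entrywise products and powers; recall that $\|\mathbf X\odot\mathbf Y\|_2\le\|\mathbf X\|_2\|\mathbf Y\|_2$. The $i$th row of $\mathbf G$ is $\mathbf g_i$, the $i$th coordinate column vector is $\mathbf e_i$, and $t_+=\max(t,0)$. The $(i,k)$ entry of $\mathbf C^{1,\beta}_{z,y}$ is $\operatorname{Cum}(z_i,y_k,\dots,y_k)$, with $\beta$ copies of $y_k$. Throughout, $m=\beta+3$.

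## 2. Source separation as a global minimum

For $0\le c\le100$, define

$$\phi(\mathbf g)=\frac1{1+\beta}\sum_j g_j^{1+\beta}+\frac c6\big(\|\mathbf g\|^2-1\big)_+^3,\qquad \Phi(\mathbf G)=\sum_i\phi(\mathbf g_i). \tag{3}$$

If $c=0$ and the $\kappa_j$ have a common sign, then $\Phi(\mathbf G)-\log|\det\mathbf G|$ is the cost function of [6], up to a constant. The new algorithm uses $c=100$.

Put $\delta_i=(\|\mathbf g_i\|^2-1)_+$, $\omega_i=c\delta_i^2$ and $\boldsymbol\Omega=\operatorname{diag}(\omega_i)$. The gradient $\mathbf F$ and the Hessian $\mathcal H$ of $\Phi$ at $\mathbf G$ are

$$\mathbf F=\mathbf G^{\odot\beta}+\boldsymbol\Omega\mathbf G,\qquad
\mathcal H\mathbf Y=\beta\,\mathbf G^{\odot(\beta-1)}\odot\mathbf Y+\boldsymbol\Omega\mathbf Y+\operatorname{diag}\big(4c\delta_i[\mathbf Y\mathbf G^T]_{ii}\big)\mathbf G. \tag{4}$$

Each of the three terms of $\mathcal H$ is positive semidefinite. For non-singular $\mathbf G$, let

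$$\mathbf U=\mathbf G^{-T},\qquad \boldsymbol\Delta=\mathbf G\mathbf F^T-\mathbf I=\mathbf G(\mathbf F-\mathbf U)^T.$$

We call $\mathbf G$ an *equilibrium* if $\boldsymbol\Delta=\mathbf 0$. Signed permutations are equilibria.

The function $\Phi$ is $C^2$, strictly convex and superlinear. Its conjugate $\Phi^*(\mathbf U)=\max_{\mathbf Y}\{\langle\mathbf U,\mathbf Y\rangle-\Phi(\mathbf Y)\}$ is therefore $C^1$, with $\nabla\Phi^*=(\nabla\Phi)^{-1}$. We define the dual cost and the Fenchel–Young gap by

$$V(\mathbf G)=\Phi^*(\mathbf U)-\log|\det\mathbf U|,\qquad \Gamma(\mathbf G)=\Phi(\mathbf G)+\Phi^*(\mathbf U)-N. \tag{5}$$

This construction is in the spirit of Toland's duality [14]. For $c=0$ it reflects the classical description of Auerbach bases as critical points of a determinant [17]. The descent estimate below is of the type used for generalized conditional gradient methods [4].

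**Theorem 1.** *Let $\beta\ge3$ be odd and $0\le c\le100$.*

*(a) The sets $\{V\le v\}$ are compact sets of non-singular matrices. Moreover $V\ge N\beta/(1+\beta)$, with equality exactly at the signed permutations.*

*(b) Let $\mathbf G$ be non-singular, $\rho\ge\max(1,\|\mathbf G\|_2)$, $\theta=1/(300m\rho^m)$ and $0<\mu\le\theta/4$. Then $\|\mu\boldsymbol\Delta\|_2\le1/2$ and*

$$\Gamma(\mathbf G)\ge\frac\theta2\|\boldsymbol\Delta\|^2,\qquad V\big((\mathbf I+\mu\boldsymbol\Delta)^{-1}\mathbf G\big)\le V(\mathbf G)-\frac\mu2\Gamma(\mathbf G). \tag{6}$$

**Proof.** (a) Taking $\mathbf g=\mathbf u/\|\mathbf u\|$ in the definition of the conjugate gives $\phi^*(\mathbf u)\ge\|\mathbf u\|-1/(1+\beta)$. The inequality is strict unless $\mathbf u$ has a single non-zero entry. By Hadamard's determinant inequality, the rows $\mathbf u_i$ of $\mathbf U$ satisfy

$$V\ge\sum_i\Big(\|\mathbf u_i\|-\log\|\mathbf u_i\|-\frac1{1+\beta}\Big)\ge\frac{N\beta}{1+\beta}.$$

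Equality forces every $\mathbf u_i$ to be a signed coordinate vector. Conversely, such a vector satisfies $\nabla\phi(\mathbf u)=\mathbf u$, so $\phi^*(\mathbf u)=\beta/(1+\beta)$ and equality holds at signed permutations. On $\{V\le v\}$ the display bounds $\mathbf U$, and $\Phi^*\ge0$ gives $|\det\mathbf U|\ge e^{-v}$. This proves compactness.

(b) By (4),

$$\|\boldsymbol\Delta\|_2\le1+\rho^{1+\beta}+100\rho^6\le102\rho^m. \tag{7}$$

Hence $\theta\|\boldsymbol\Delta\|_2\le1/m$. Let $\mathbf Y=\mathbf G-\theta\boldsymbol\Delta^T\mathbf G$. On the segment from $\mathbf G$ to $\mathbf Y$, all rows have norm at most $(1+1/m)\rho$. Since $\|\nabla^2\phi(\mathbf g)\|_2\le\beta\|\mathbf g\|^{\beta-1}+500\|\mathbf g\|^4$, the Hessian on this segment is bounded by

$$L=3(\beta+500)\rho^{m-2}\le1/(\theta\rho^2).$$

Using $\Phi^*(\mathbf U)\ge\langle\mathbf U,\mathbf Y\rangle-\Phi(\mathbf Y)$ and $\langle\mathbf U,\mathbf G\rangle=N$, we obtain

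$$\Gamma\ge\langle\mathbf F-\mathbf U,\mathbf G-\mathbf Y\rangle-\frac L2\|\mathbf G-\mathbf Y\|^2\ge\theta\|\boldsymbol\Delta\|^2-\frac L2\theta^2\rho^2\|\boldsymbol\Delta\|^2\ge\frac\theta2\|\boldsymbol\Delta\|^2.$$

The inverse transpose of $(\mathbf I+\mu\boldsymbol\Delta)^{-1}\mathbf G$ is

$$\mathbf U^+=(\mathbf I+\mu\boldsymbol\Delta^T)\mathbf U=(1-\mu)\mathbf U+\mu\mathbf F. \tag{8}$$

We have $\Phi^*(\mathbf F)=\langle\mathbf F,\mathbf G\rangle-\Phi(\mathbf G)=N+\operatorname{tr}\boldsymbol\Delta-\Phi(\mathbf G)$. Convexity therefore gives $\Phi^*(\mathbf U^+)\le\Phi^*(\mathbf U)-\mu\Gamma+\mu\operatorname{tr}\boldsymbol\Delta$. As $\|\mu\boldsymbol\Delta\|_2\le1/2$, the logarithmic series gives $\log\det(\mathbf I+\mu\boldsymbol\Delta)\ge\mu\operatorname{tr}\boldsymbol\Delta-\mu^2\|\boldsymbol\Delta\|^2$. So the change in $V$ is at most $-\mu\Gamma+\mu^2\|\boldsymbol\Delta\|^2\le-\mu\Gamma/2$. ∎

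## 3. A penalized iterative inversion algorithm

To use Theorem 1 we must compute $\boldsymbol\Delta$ from the observations. This requires two fixed matrices, which we obtain from the double contraction of the cumulant tensor introduced in [3].

With $h=(\beta-3)/2$, let $\mathcal C(\mathbf M)$ be the matrix with entries

$$[\mathcal C(\mathbf M)]_{ab}=\sum_{k,l,i_1,\dots,i_h}M_{kl}\operatorname{Cum}(x_a,x_b,x_k,x_l,x_{i_1},x_{i_1},\dots,x_{i_h},x_{i_h}).$$

Let $\mathbf a_j$ be the columns of $\mathbf A$, $\boldsymbol\Lambda=\operatorname{diag}(\|\mathbf a_j\|)$ and $\mathbf S=\operatorname{diag}(\kappa_j)$. Gaussian noise does not contribute to these cumulants, so

$$\mathcal C(\mathbf M)=\mathbf A\operatorname{diag}\big(\kappa_j\|\mathbf a_j\|^{\beta-3}\mathbf a_j^T\mathbf M\mathbf a_j\big)\mathbf A^T.$$

We can therefore compute

$$\mathbf Q_1=\mathcal C(\mathbf I)=\mathbf A\mathbf S\boldsymbol\Lambda^{\beta-1}\mathbf A^T,\qquad \mathbf Q_2=\mathcal C(\mathbf Q_1^{-1})=\mathbf A\boldsymbol\Lambda^{-2}\mathbf A^T,$$

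and $\mathbf K=\mathbf Q_1\mathbf Q_2^{-1}=\mathbf A\mathbf S\boldsymbol\Lambda^{1+\beta}\mathbf A^{-1}$. The eigenvalues of $\mathbf K^2$ are positive, though not necessarily distinct. Its principal powers give

$$\mathbf J=\mathbf K(\mathbf K^2)^{-1/2}=\mathbf A\mathbf S\mathbf A^{-1},\qquad \mathbf R=(\mathbf K^2)^{1/(1+\beta)}\mathbf Q_2=\mathbf A\mathbf A^T. \tag{9}$$

Given the current matrix $\mathbf B$, form $\mathbf y=\mathbf B\mathbf x$, $\mathbf z=\mathbf B\mathbf J\mathbf x$, $\boldsymbol\Sigma=\mathbf B\mathbf R\mathbf B^T$ and $\boldsymbol\Omega=\operatorname{diag}\big(100(\Sigma_{ii}-1)_+^2\big)$. The *penalized CII* (PCII) algorithm is

$$\mathbf B^{(n+1)}=\Big(\mathbf I+\mu^{(n)}\big(\mathbf C^{1,\beta}_{z,y}+\boldsymbol\Sigma\boldsymbol\Omega-\mathbf I\big)\Big)^{-1}\mathbf B^{(n)}. \tag{10}$$

Since $\mathbf B\mathbf J\mathbf A=\mathbf G\mathbf S$ and $\mathbf S^2=\mathbf I$, we have $\mathbf C^{1,\beta}_{z,y}=\mathbf G(\mathbf G^{\odot\beta})^T$. Also $\boldsymbol\Sigma=\mathbf G\mathbf G^T$. Thus (10) is exactly

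$$\mathbf G^{(n+1)}=(\mathbf I+\mu^{(n)}\boldsymbol\Delta)^{-1}\mathbf G^{(n)},\qquad c=100. \tag{11}$$

If the $\kappa_j$ have a common sign, then $\mathbf J=\mathbf S_y=\pm\mathbf I$. In that case (10) without the term $\boldsymbol\Sigma\boldsymbol\Omega$ agrees with (2) to first order in $\mu$. A matrix such as $\mathbf R$ is used in [3] to orthogonalize the mixture. Here it enters only the penalty and the step-size.

### 3.1. Choice of the step-size

With $\nu=\lceil\log_2(N+1)\rceil$, we take

$$\mu^{(n)}=\eta\rho^{-m},\qquad \rho=(1+\operatorname{tr}\boldsymbol\Sigma^\nu)^{1/(2\nu)},\qquad 0<\eta\le\frac1{1200m}. \tag{12}$$

The function $\rho$ is smooth in $\mathbf G$ and satisfies $\rho\ge\max(1,\|\mathbf G\|_2)$, so Theorem 1(b) applies. It is the Schatten $2\nu$-norm of $1\oplus\mathbf G$, and $N^{1/(2\nu)}\le\sqrt2$. Hence

$$|\rho(\mathbf G)-\rho(\mathbf G')|\le\sqrt2\,\|\mathbf G-\mathbf G'\|_2. \tag{13}$$

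At separation the step-size is $\mu_*=\eta(N+1)^{-m/(2\nu)}\ge2^{-m/2}\eta$. This lower bound does not involve $N$.

## 4. Convergence properties

**Theorem 2.** *Consider model (1) with exact cumulants, odd $\beta\ge3$, any $N$ and any signs $\kappa_j=\pm1$. Run PCII with the step-size (12).*

*(a) For given $\mathbf G^{(0)}$, the whole sequence $\mathbf G^{(n)}$ is independent of the mixing matrix, the noise covariance and the source distributions, including the signs $\kappa_j$.*

*(b) For every non-singular $\mathbf B^{(0)}$, the sequence is well defined and converges to an equilibrium.*

*(c) For Lebesgue almost every $\mathbf B^{(0)}$, the limit of $\mathbf G^{(n)}$ is a signed permutation $\mathbf P$.*

*(d) The Jacobian of the iteration at $\mathbf P$ multiplies the entries in the support of $\mathbf P$ by $1-\mu_*(1+\beta)$, and all other entries by $1-\mu_*$. Whenever $\mathbf G^{(n)}\to\mathbf P$, we have $\|\mathbf G^{(n)}-\mathbf P\|=O((1-\mu_*)^n)$.*

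We first linearize the iteration. The operator $\mathcal T\mathbf X=\mathbf G\mathbf X^T\mathbf G$ is invertible and self-adjoint, and $\langle\mathbf X,\mathcal T\mathbf X\rangle=\operatorname{tr}\big((\mathbf X\mathbf G^T)^2\big)$. At an equilibrium $\mathbf F^T\mathbf G=\mathbf I$, and the derivative of the step-size does not contribute because $\boldsymbol\Delta=\mathbf 0$. The Jacobian of (11) there is

$$\mathcal J=\mathcal I-\mu(\mathcal I+\mathcal T\mathcal H), \tag{14}$$

where $\mathcal I$ is the identity operator.

We need two lemmas. The first is proved in Appendix A.

**Lemma 1.** *Let $0\le c\le100$. Suppose that a sequence of non-singular matrices satisfies, for some constants $C_1,C_2>0$,*

$$V(\mathbf G^{(n)})-V(\mathbf G^{(n+1)})\ge C_1\Gamma(\mathbf G^{(n)}),\qquad \|\mathbf G^{(n+1)}-\mathbf G^{(n)}\|\le C_2\,\Gamma(\mathbf G^{(n)})^{1/2}.$$

*Then it converges to an equilibrium.*

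The second lemma is the reason for the penalty. It shows that all non-separating equilibria are unstable, without classifying them.

**Lemma 2.** *Let $c=100$. At every equilibrium that is not a signed permutation, $\mathcal T\mathcal H$ has a real eigenvalue smaller than $-1$.*

**Proof.** *Step 1: reduction.* Since $\mathbf U=\mathbf F$, the numbers

$$p_{kl}=G_{kl}U_{kl}=G_{kl}^2\big(\omega_k+G_{kl}^{\beta-1}\big)$$

are non-negative. They form a doubly stochastic matrix because $\mathbf G\mathbf U^T=\mathbf U^T\mathbf G=\mathbf I$. In particular $|G_{kl}|\le1$.

If $\omega_k=0$, then $\|\mathbf g_k\|\le1$ and $\sum_lG_{kl}^{1+\beta}=1$, so some $p_{kl}$ equals one. If $p_{kl}=1$, then $G_{kl}$ is the only non-zero entry of its row and of its column, so $\omega_k=0$ and $G_{kl}=\pm1$.

Delete all such rows and columns. By hypothesis a non-empty block remains, and it is an equilibrium of smaller size. Both $\mathcal T$ and $\mathcal H$ preserve the matrices supported on this block, and act on them as the corresponding operators of the block. We may thus assume that all $\omega_k>0$ and all $p_{kl}<1$.

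Define

$$t_{kl}=\frac{G_{kl}^{\beta-1}}{\omega_k},\qquad D_{kl}=\omega_k(1+\beta t_{kl}),\qquad f(t)=\frac{1+t}{1+\beta t}.$$

Then

$$U_{kl}^2=p_{kl}\,\omega_k(1+t_{kl}),\qquad U_{kl}^2/D_{kl}=p_{kl}f(t_{kl}). \tag{15}$$

By (4), $\mathcal H$ dominates entrywise multiplication by the positive numbers $D_{kl}$. It suffices to find $\mathbf X$ such that

$$Q(\mathbf X)=\operatorname{tr}\big((\mathbf X\mathbf G^T)^2\big)+\sum_{k,l}X_{kl}^2/D_{kl}<0. \tag{16}$$

Indeed, (16) implies $\langle\mathbf X,(\mathcal T+\mathcal H^{-1})\mathbf X\rangle<0$. The self-adjoint operator $\mathcal H^{1/2}\mathcal T\mathcal H^{1/2}$, which is similar to $\mathcal T\mathcal H$, then has an eigenvalue below $-1$.

Choose $(i,j)$ to maximize $t_{kl}$. Write $t=t_{ij}>0$, $p=p_{ij}\in(0,1)$ and $\sigma=f(t)\in(1/\beta,1)$.

*Step 2: the effect of the penalty.* We claim that

$$(1-p)\,t\le\tfrac43\,p. \tag{17}$$

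Let $\omega=\omega_i$, $\delta=\delta_i>0$, $\gamma=G_{ij}^{\beta-1}$ and $r=\sum_{l\ne j}G_{il}^2=1+\delta-G_{ij}^2$. Since $\gamma\le G_{ij}^2$, we have $t/p\le1/(\omega(\omega+\gamma))$. So it is enough to show that $1-p\le\frac43\omega(\omega+\gamma)$.

Maximality of $t$ gives $G_{il}^{\beta-1}\le\gamma$ for all $l$, and hence $1=\sum_lp_{il}\le(1+\delta)(\omega+\gamma)$. It follows that $G_{ij}^2\ge\gamma\ge1-\delta-\omega$, and so $r\le\omega+2\delta$. For $l\ne j$ we also have $G_{il}^{\beta-1}\le G_{il}^2\le r$. Thus

$$1-p\le r\big(\omega+\min(\gamma,r)\big).$$

If $\omega\ge6\delta$, then $r\le\frac43\omega$ and the claim follows. Otherwise $100\delta^2=\omega<6\delta$, so $\delta<0.06$ and $r<8\delta$. In this case

$$1-p\le112\,\delta^2<\frac43\cdot\frac{100\,\delta^2}{1.06}\le\frac43\,\omega(\omega+\gamma).$$

This proves (17).

*Step 3: a two-dimensional family of directions.* Let $\mathbf u$ and $\mathbf v$ be the $j$th columns of $\mathbf U$ and $\mathbf G$. For real $a,b$, take

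$$\mathbf X=aU_{ij}\,\mathbf e_i\mathbf e_j^T+\frac b{U_{ij}}\,\mathbf u\,\mathbf e_i^T\mathbf U. \tag{18}$$

Then $\mathbf X\mathbf G^T=aU_{ij}\mathbf e_i\mathbf v^T+(b/U_{ij})\mathbf u\mathbf e_i^T$. Since $\mathbf v^T\mathbf u=1$,

$$\operatorname{tr}\big((\mathbf X\mathbf G^T)^2\big)=p^2a^2+2ab+b^2.$$

We evaluate the sum in (16) by means of (15). For $k\ne i$ and $l\ne j$:

- the entry $(i,j)$ contributes $p\sigma(a+b)^2$;
- the entries $(i,l)$ and $(k,j)$ contribute $b^2p_{il}f(t_{il})$ and $b^2p_{kj}f(t_{kj})$;
- since $D_{kl}\ge\omega_k$, the entry $(k,l)$ contributes at most $b^2p_{il}p_{kj}(1+t_{il})(1+t_{kj})/(p(1+t))$.

Introduce

$$\Theta(\xi,\zeta)=p\big(f(\xi)+f(\zeta)\big)+(1-p)\frac{(1+\xi)(1+\zeta)}{1+t}.$$

Let $\bar\Theta$ be the average of $\Theta(t_{il},t_{kj})$ over $k\ne i$ and $l\ne j$, with the probability weights $p_{il}p_{kj}/(1-p)^2$. Adding the contributions gives

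$$Q(\mathbf X)\le p(p+\sigma)a^2+2(1+p\sigma)ab+\Big(1+p\sigma+\frac{1-p}p\,\bar\Theta\Big)b^2.$$

The determinant of this quadratic form is $-(1-p)\big[(1+p\sigma)(1+p)-(p+\sigma)\bar\Theta\big]$. So (16) holds for some $a,b$, provided that

$$(p+\sigma)\,\Theta(\xi,\zeta)<(1+p\sigma)(1+p)\qquad\text{for all }\xi,\zeta\in[0,t]. \tag{19}$$

*Step 4: proof of (19).* The function $\Theta$ is convex in each variable separately, so it is enough to check the four corners. The values

$$\Theta(0,0)=2p+\frac{1-p}{1+t},\qquad \Theta(0,t)=\Theta(t,0)=1+p\sigma$$

are at most $1+p$. Since $p+\sigma<1+p\sigma$, inequality (19) holds at these three corners.

At the last corner, $\Theta(t,t)=2p\sigma+(1-p)(1+t)$. The right side of (19) minus the left side is then

$$(1-\sigma)(1+2p\sigma+p^2)-(p+\sigma)(1-p)t.$$

Multiply by $(1+\beta t)/t$ and use $1-\sigma=(\beta-1)t/(1+\beta t)$. The result is

$$(\beta-1)(1+2p\sigma+p^2)-(1-p^2)-(1-p)t\,(1+\beta p).$$

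By (17) and $\sigma>1/\beta$, this is at least

$$\Big(\beta-2-\frac{\beta p^2}3\Big)+p\Big(\frac23-\frac2\beta\Big),$$

which is positive because $\beta\ge3$ and $p<1$. ∎

**Proof of Theorem 2.** Part (a) follows from (11), (12) and $\boldsymbol\Sigma=\mathbf G\mathbf G^T$.

(b) By Theorem 1, the iterates are well defined and stay in the compact set $\{V\le V(\mathbf G^{(0)})\}$. On this set $\rho$ is bounded and $\mu$ is bounded away from zero. Each step has length at most $2\mu\rho\|\boldsymbol\Delta\|$. So (6) gives both hypotheses of Lemma 1.

(c) We use the following consequence of the center-stable manifold theorem [11, Theorem 2]. Suppose that a $C^1$ map of a manifold into itself has an invertible derivative everywhere. Then the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set.

We check invertibility in the coordinates $\mathbf U$, where the iteration is (8). A perturbation $\mathbf X$ of $\mathbf U$ changes $\mathbf G$, to first order, by $-\mathbf Y$, where $\mathbf Y=\mathcal T\mathbf X$. Since $\mathcal T(\mathbf F-\mathbf U)=\boldsymbol\Delta\mathbf G$, the derivative of (8) is conjugate through $\mathcal T$ to

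$$\mathbf Y\mapsto\mathbf Y-\mu(\mathbf Y+\mathcal T\mathcal H\mathbf Y)-d\mu[\mathbf Y]\,\boldsymbol\Delta\mathbf G.$$

By (4), $\|\mathcal T\mathcal H\mathbf Y\|_2\le(\beta+500)\rho^m\|\mathbf Y\|_2$. By (13), $|d\mu[\mathbf Y]|\le\sqrt2\,m\mu\rho^{-1}\|\mathbf Y\|_2$. Together with (7), these bounds show that the image of $\mathbf Y$ differs from $\mathbf Y$, in spectral norm, by at most

$$\eta\big(\beta+501+102\sqrt2\,m\big)\|\mathbf Y\|_2\le\tfrac14\|\mathbf Y\|_2.$$

So the derivative is invertible at every non-singular matrix.

By Lemma 2 and (14), the Jacobian at every non-separating equilibrium has an eigenvalue greater than one. The initial matrices attracted to these equilibria therefore form a null set. By (b), every other non-singular initial matrix leads to separation.

(d) At $\mathbf P$ all $\delta_i$ vanish, so $\mathcal T\mathcal H\mathbf Y=\beta\,\mathbf P^{\odot2}\odot\mathbf Y$. Equation (14) gives the stated Jacobian, which is the one found for CII in [6, Eq. (27)]. The derivative of the iteration is locally Lipschitz. Near $\mathbf P$, the errors $\varepsilon_n=\|\mathbf G^{(n)}-\mathbf P\|$ therefore satisfy $\varepsilon_{n+1}\le(1-\mu_*)(1+C\varepsilon_n)\varepsilon_n$ for some constant $C$. If they tend to zero, they do so geometrically. Then $\prod_n(1+C\varepsilon_n)$ converges, and the rate follows. ∎

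## 5. The original CII algorithm

The dual cost also gives a global convergence theorem for (2). Without the penalty, however, an open set of initial matrices may fail to separate the sources.

**Theorem 3.** *Let $\beta\ge3$ be odd, let the $\kappa_j$ have a common sign, and let the cumulants be exact.*

*(a) For every compact set of non-singular initial matrices there is $\mu_0>0$ with the following property. For every constant step-size $0<\mu<\mu_0$, CII converges from each of these matrices to a solution of $\mathbf C^{1,\beta}_{y,y}\mathbf S_y=\mathbf I$.*

*(b) For $\beta=3$ and $N=57$, there is a solution that is locally attracting for every $0<\mu<1/2$, and at which each output has eight dominant sources with equal coefficients.*

**Proof.** With a common sign, (2) reads $\mathbf G^+=(\mathbf I-\mu\boldsymbol\Delta)\mathbf G$ with $c=0$. Choose a sublevel set of $V$ that contains the initial matrices. On it, for small $\mu$, the matrix $\mathbf G^+$ differs from $(\mathbf I+\mu\boldsymbol\Delta)^{-1}\mathbf G$ by $O(\mu^2\|\boldsymbol\Delta\|^2)$, which is $O(\mu^2\Gamma)$ by (6). The function $V$ is Lipschitz on a compact neighborhood of the sublevel set. Hence (6) gives $V(\mathbf G^+)\le V(\mathbf G)-\mu\Gamma/4$ for all sufficiently small $\mu$. The set is therefore invariant, the steps have length $O(\Gamma^{1/2})$, and Lemma 1 proves (a). Part (b) is proved in Appendix B. ∎

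The interval $0<\mu<1/2$ is the stability range found in [6] for the separating solutions when $\beta=3$. So no step-size in that range removes the spurious attractor. By (14), the same matrix is attracting for (10) if the penalty is omitted.

## 6. Extensions

### 6.1. Cumulants of odd order

PCII uses the data only through the cumulant tensor $\mathsf C=\sum_j\kappa_j\mathbf a_j^{\otimes(1+\beta)}$. It applies to any tensor of this form with even order at least four and non-zero weights, since their moduli can be absorbed into the $\mathbf a_j$.

Let $\beta$ be even, and choose $\mathbf w$ with $\mathbf w^T\mathbf a_j\ne0$ for all $j$, as almost every vector is. For $\beta\ge4$, contracting one index of $\mathsf C$ with $\mathbf w$ gives $\sum_j\kappa_j(\mathbf w^T\mathbf a_j)\mathbf a_j^{\otimes\beta}$. For $\beta=2$, the contraction gives an invertible matrix $\mathbf M$. The numbers $\sum_{k,l}\mathsf C_{abk}[\mathbf M^{-1}]_{kl}\mathsf C_{lij}$ are then the entries of $\sum_j\kappa_j(\mathbf w^T\mathbf a_j)^{-1}\mathbf a_j^{\otimes4}$.

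Applied to these tensors, Theorem 2 gives separation up to scale from almost every start. This covers every integer $\beta>1$, the range considered in [6].

### 6.2. Complex sources and mixtures

For odd $\beta$, parts (a)–(c) of Theorem 2 also hold for complex signals, with phases in place of the signs in $\mathbf P$. Conjugate half of the arguments of each cumulant, one in each pair in $\mathcal C$. Replace transposes by conjugate transposes and traces by their real parts. Replace even powers of entries by powers of their moduli, and $G_{kl}^\beta$ by $G_{kl}|G_{kl}|^{\beta-1}$.

The one substantive change is in the Hessian. Its entrywise part equals $\omega_k+\beta|G_{kl}|^{\beta-1}$ in the direction of $G_{kl}$, and $\omega_k+|G_{kl}|^{\beta-1}$ in the perpendicular direction. The norm bounds are unchanged. In row $i$ and column $j$, the entries of (18) are real multiples of those of $\mathbf G$, so the first value applies. At all other entries, Lemma 2 used only the lower bound $\omega_k$. Appendix A applies to the real and imaginary parts of $\mathbf U$, with the factor $\beta$ dropped from (21).

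### 6.3. Estimated cumulants

Fix a real initial matrix from which the exact iteration separates the sources. If $\mathsf C$ is replaced by an estimate with sufficiently small error $\varepsilon$, then PCII converges to a matrix within $O(\varepsilon)$ of the same separating matrix.

Indeed, the matrices (9) are smooth functions of the tensor near $\mathsf C$, so the iteration is jointly $C^1$ in $\mathbf G$ and the tensor. By Theorem 2(d), there is a small ball around $\mathbf P$ that the perturbed iteration maps into itself as a uniform contraction, for all small $\varepsilon$. Its fixed point is within $O(\varepsilon)$ of $\mathbf P$. The exact orbit enters the interior of this ball after finitely many steps, and by continuity so does the perturbed orbit.

## 7. Conclusions

For cumulants of even order and common sign, CII with small steps is a descent method for a dual cost whose global minima are the separating solutions. It can nevertheless converge to a stable mixture. With a sign correction and a penalty that vanishes at separation, the iteration separates any number of sources from almost every start, and keeps the local isotropy and the insensitivity to Gaussian noise of CII. The constants in (12) are conservative. We have not bounded the length of the transient or the number of samples required, and we claim no improvement over [1,3,9,15] in these respects.

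## Appendix A. Proof of Lemma 1

The sequence stays in a compact set $\{V\le v\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that are uniform on this set. We first change variables so that $\Gamma$ controls the gradient of $V$.

Write $\mathbf U=\mathbf W^{\odot5}$ and $\widehat V(\mathbf W)=V(\mathbf G)$. Let $\widetilde{\mathbf G}=\nabla\Phi^*(\mathbf U)$ and $\mathbf E=\mathbf G-\widetilde{\mathbf G}$, both of which are bounded. The function $\widehat V$ is $C^1$, and

$$\|\nabla\widehat V\|^2=25\sum_{i,j}|U_{ij}|^{8/5}E_{ij}^2. \tag{20}$$

We have $\Gamma=\Phi(\mathbf G)-\Phi(\widetilde{\mathbf G})-\langle\nabla\Phi(\widetilde{\mathbf G}),\mathbf E\rangle$. Let $\delta_i(\tau)$ be the value of $\delta_i$ at $\widetilde{\mathbf G}+\tau\mathbf E$. Taylor's formula and (4) give

$$\Gamma\ge\sum_{i,j}E_{ij}^2\int_0^1(1-\tau)\Big[\beta(\widetilde G_{ij}+\tau E_{ij})^{\beta-1}+c\,\delta_i(\tau)^2\Big]d\tau. \tag{21}$$

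By equivalence of norms on polynomials of degree at most $\beta-1$, the first term has integral $\gtrsim\widetilde G_{ij}^{\beta-1}$. The functions $\delta_i(\tau)$ are uniformly bounded and Lipschitz. So $\delta_i(\tau)\ge\delta_i(0)/2$ on an initial subinterval of $[0,1/2]$ of length $\gtrsim\delta_i(0)$, and the second term has integral $\gtrsim c\,\delta_i(0)^3$.

On the other hand, $U_{ij}=\widetilde G_{ij}\big(\widetilde G_{ij}^{\beta-1}+c\,\delta_i(0)^2\big)$. Since $16/5>3$, it follows that $|U_{ij}|^{8/5}\lesssim\widetilde G_{ij}^{\beta-1}+c\,\delta_i(0)^3$. Comparing (20) and (21) gives

$$\|\nabla\widehat V\|^2\lesssim\Gamma. \tag{22}$$

The rest is the standard finite-length argument [2]. Write $V_n=V(\mathbf G^{(n)})$ and $\Gamma_n=\Gamma(\mathbf G^{(n)})$. The values $V_n$ decrease to a limit $V_\infty$, and $\Gamma_n\to0$. If some $V_n$ equals $V_\infty$, the sequence is constant from then on. Assume that this does not happen.

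The function $\Phi^*$ is semialgebraic. Hence $\widehat V$, on the bounded open set $\{\widehat V<v+1\}$, is definable in the real exponential field, which is o-minimal [18]. We apply Kurdyka's inequality for $C^1$ definable functions on bounded open sets [10, Theorem 1], in the concave form of [2]. It gives $\epsilon>0$ and a positive, increasing, concave $C^1$ function $\chi$ on $(0,\epsilon)$ such that

$$\chi'(\widehat V-V_\infty)\,\|\nabla\widehat V\|\ge1\qquad\text{whenever }0<\widehat V-V_\infty<\epsilon.$$

For large $n$, concavity, (22) and the two hypotheses yield

$$\chi(V_n-V_\infty)-\chi(V_{n+1}-V_\infty)\ge C_1\chi'(V_n-V_\infty)\,\Gamma_n\gtrsim\Gamma_n^{1/2}\gtrsim\|\mathbf G^{(n+1)}-\mathbf G^{(n)}\|.$$

The left side telescopes, so the sequence converges. Its limit satisfies $\Gamma=0$ and is an equilibrium by (6). ∎

## Appendix B. A stable non-separating solution of CII

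Let $\mathbf M$ be the $57\times57$ incidence matrix of the projective plane of order 7. Its row and column sums are 8, and $\mathbf M\mathbf M^T=7\mathbf I+\mathbf 1\mathbf 1^T$. The polynomial $1-7\tau-7\tau^3+42\tau^4$ is positive at $1/8$ and negative at $1/7$. Choose a root $\tau$ between these values and put

$$\mathbf H=(1+\tau)\mathbf M-\tau\mathbf 1\mathbf 1^T,\qquad d=8+49\tau^4,\qquad \mathbf G=d^{-1/4}\mathbf H.$$

The diagonal entries of $\mathbf H(\mathbf H^{\odot3})^T$ equal $d$, and the other entries equal the polynomial above. So $\mathbf G$ is an equilibrium for $c=0$ and $\beta=3$. The singular values of $\mathbf H$ are $\sqrt7(1+\tau)$ and $8-49\tau\in(1,2)$, whence $\|\mathbf H\|_2^2=7(1+\tau)^2$.

The Jacobian of CII at $\mathbf G$ is given by (14). It therefore suffices to show that the spectrum of $\mathcal L=\mathcal H^{1/2}\mathcal T\mathcal H^{1/2}$ lies in $(-1,3]$.

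Split $\mathbf Z=\mathbf Z_1+\mathbf Z_2$ into its parts on and off the support of $\mathbf M$. Then

$$\langle\mathbf Z,\mathcal L\mathbf Z\rangle=\frac3d\operatorname{tr}\Big(\big((\mathbf Z_1+\tau\mathbf Z_2)\mathbf H^T\big)^2\Big).$$

Let $\mathbf r=\mathbf Z_1\mathbf 1$ and $\mathbf q=\mathbf Z_1^T\mathbf 1$. If $M_{ij}=M_{kl}=1$, then $M_{il}M_{kj}=1$ exactly when $i=k$ or $j=l$. Hence

$$\operatorname{tr}\big((\mathbf Z_1\mathbf H^T)^2\big)=(1+\tau)^2\big(\|\mathbf r\|^2+\|\mathbf q\|^2-\|\mathbf Z_1\|^2\big)-2\tau(1+\tau)\,\mathbf r^T\mathbf M\mathbf q+\tau^2(\mathbf 1^T\mathbf r)^2.$$

As $\|\mathbf M\|_2=8$ and $8\tau\le1+\tau$, this is at least $-(1+\tau)^2\|\mathbf Z_1\|^2$, with equality if $\mathbf r=\mathbf q=\mathbf 0$. Since $7\tau<1$, the terms of the trace that contain $\mathbf Z_2$ have total modulus at most $(1+\tau)^2(2\|\mathbf Z_1\|\|\mathbf Z_2\|+\|\mathbf Z_2\|^2)$. Finally, $3(1+\tau)^2/d\le24/49$. Therefore

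$$\langle\mathbf Z,\mathcal L\mathbf Z\rangle\ge-\tfrac{24}{49}\big(\|\mathbf Z_1\|+\|\mathbf Z_2\|\big)^2\ge-\tfrac{48}{49}\|\mathbf Z\|^2.$$

On the subspace $\mathbf r=\mathbf q=\mathbf 0$, whose codimension is at most $2N-1$, the same estimates give $\langle\mathbf Z,\mathcal L\mathbf Z\rangle\le\frac{48}{49}\|\mathbf Z\|^2$. So at most $2N-1$ eigenvalues exceed $48/49$. The matrices $\mathbf D_1\mathbf G+\mathbf G\mathbf D_2$, with $\mathbf D_1$ and $\mathbf D_2$ diagonal, form a space of dimension $2N-1$ on which $\mathcal T\mathcal H$ is multiplication by 3. Thus the spectrum lies in $[-48/49,3]$, which proves Theorem 3(b). ∎
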